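# Using Gaussian Predictions in Online Optimization: Pricing the Noise by Model Reduction

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study online convex optimization (OCO) with switching costs when prediction errors are Gaussian and arbitrarily correlated. Existing guarantees charge for the total size of the errors. We show that a decision maker with an $n$-dimensional state need only pay for $\Lambda_n$, the part of the error energy that a time-varying linear system with $n$ states can reproduce.

Suppose the cost functions, the noise law and the initial predictions are known for all $T$ rounds. If the costs are jointly convex in the actions and the predicted parameter, and $H$-smooth in the parameter, the best online policy has expected competitive difference at most $H\Lambda_n/2$. When stage costs may vary with time and couple consecutive states to the parameter, this is the *exact* worst case for every $n$, $T$ and correlation structure. For $\ell_1$ switching costs, time-varying stage costs and a parameter of dimension $m<n$, the worst case lies between $H\Lambda_{n-m}/2$ and $H\Lambda_n/2$. For costs that are only convex in the action and $G$-Lipschitz in the parameter, we obtain the upper bound $2G\sqrt{T\Lambda_n}$.

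These bounds need no strong convexity and do not involve the diameter or the switching cost. The general policy is a dynamic program, which we do not claim to be efficient.

## 1. INTRODUCTION

In online convex optimization with switching costs, an algorithm picks actions $x_1,x_2,\dots$ and pays $h_t(x_t,y_t)+\beta\|x_t-x_{t-1}\|$ in round $t$. The parameter $y_t$ may be the load on a data center or the output of a wind farm. Moving is expensive, so a good action depends on future parameters. These are known through forecasts, whose errors are correlated and shrink as the target date approaches. The basic question is how much those errors must cost.

**What is known.** Chen et al. [2] modeled prediction errors as white noise passed through a filter $f$, and analyzed Averaging Fixed Horizon Control (AFHC) [3] in that model. Chen, Comden, Liu, Gandhi and Wierman [1] then introduced Committed Horizon Control (CHC), which interpolates between AFHC and Receding Horizon Control (RHC). For commitment level $v$, diameter $D$, and costs that are $\alpha$-Hölder in $y$ with constant $G$, they proved

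$$\mathbb E\,\mathrm{cost}(CHC)-\mathbb E\,\mathrm{cost}(OPT)\le \frac{2T\beta D}{v}+\frac{2GT}{v}\sum_{k<v}\|f_k\|^\alpha. \tag{1}$$

Here $\|f_k\|^2$ is the mean squared error of a forecast made $k+1$ rounds ahead. They gave no lower bound, so (1) does not identify which features of the noise are costly.

Later guarantees under noisy predictions use strong convexity and smoothness [4], or decaying perturbation bounds [5]. Li and Li [4] also prove a lower bound in a special case, with a different decay rate from their upper bound. Exact formulas are known for linear-quadratic control [6]. Path-length bounds for general convex costs [7] do not model forecast noise. In stochastic programming, our quantity is the expected value of perfect information [8, 10], and Aldridge [9] gives integral identities for it when the objective is linear. We know of no earlier exact worst case over multistage convex problems with a given state dimension and correlation structure.

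**Contributions of this paper.** View the noise as a causal map from innovations to prediction errors. Approximate this map in mean square by a time-varying linear system with $n$ states, and let $\Lambda_n$ be the energy that the best approximation explains. Throughout, the noise is Gaussian with known law, which is stronger than the assumption in [1]. Our lower bounds for all policies use time-varying costs.

- For jointly convex costs that are $H$-smooth in $y$, the competitive difference with a full prediction window is at most $H\Lambda_n/2$. This is exact for general stage costs. Problems with $\ell_1$ switching costs approach it using $m$ extra dimensions (Theorem 1).
- For the Hölder costs of [1], the corresponding bound is $GT(4\Lambda_n/T)^{\alpha/2}$ (Theorem 2). Both bounds extend to finite windows, with an added term $T\beta D/v$ (Corollary 3).
- In the smooth class, full commitment is minimax optimal when the noise filter has order at most $n$. If forecasts are exact for $L$ rounds and errors beyond that are white, a policy with commitment level $L+1$ is asymptotically minimax optimal (Corollaries 4 and 5). In that second model, all CHC policies can be worse by a factor of order $L$ (Proposition 7).
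- For scalar actions and Lipschitz costs, we find the best per-round bound valid for all horizons, diameters and switching costs, up to an absolute constant, for every $f$ (Theorem 6).

The proof moves continuously from the offline problem to the online one by withholding a growing fraction of each innovation. The marginal loss is bounded by the noise energy that the *linearized optimal policy* can reproduce. On every sample path, that linearization is a linear system with $n$ states.

We borrow Gaussian interpolation [12], the second-order Bellman recursion of differential dynamic programming [13], the Lasry–Lions envelope [14], and martingale penalties for lower bounds [10]. Time-varying state-space models are treated in [11].

## 2. PROBLEM FORMULATION

We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|_{\rm F}$ and $\|\cdot\|_{\rm op}$ for the Frobenius and operator norms.

### 2.1 OCO with switching costs

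Let $F\subset\mathbb R^n$ be compact and convex, with diameter $D$ in a norm $\|\cdot\|$, and fix $x_0\in F$. An **OCO problem** has total cost

$$\sum_{t=1}^T \big(h_t(x_t,y_t)+\beta\|x_t-x_{t-1}\|\big),$$

where $x_t\in F$ is chosen before $y_t\in\mathbb R^m$ is seen.

We also use a larger class. A **staged problem** has total cost

$$c_0(z_0)+\sum_{t=1}^T c_t(z_{t-1},z_t,y_t),$$

where $z_t\in F$ is chosen with the information available at the end of round $t$. Every OCO problem is a staged problem of the same dimension: take $z_t=x_{t+1}$, $c_0(z)=\beta\|z-x_0\|$ and $c_t(z,z',y)=h_t(z,y)+\beta\|z'-z\|$.

All costs are continuous, and convex in the states.

**Definition 1.** A problem is *$H$-smooth* if, for $t\ge1$, $c_t$ is jointly convex in $(z,z',y)$ and $c_t-\frac H2|y|^2$ is concave in $y$. It is *$(G,\alpha)$-Hölder*, with $0<\alpha\le1$, if

$$|c_t(z,z',y)-c_t(z,z',y')|\le G|y-y'|^\alpha .$$

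Neither class requires smoothness in the states, and the second requires no convexity in $y$. The least-squares costs of [2] are $1$-smooth. The costs of [1] are Hölder.

### 2.2 Modeling prediction noise

Following [1, 2], the prediction $y_{t|\tau}$ of $y_t$ made at time $\tau$ satisfies

$$y_t-y_{t|\tau}=\sum_{s=\tau+1}^t f(t-s)e(s).$$

We take $e(s)=R_e^{1/2}g_s$, where the $g_s$ are independent standard Gaussian vectors. We do not require $f(0)=I$.

Stacking the rounds gives $y=\hat y+\Gamma g$, where $\hat y$ is the initial prediction. The matrix $\Gamma$ has blocks $\Gamma_{ts}=f(t-s)R_e^{1/2}$ for $t\ge s$, and zero otherwise. With $\Gamma_s$ denoting block column $s$, the prediction at time $\tau$ is $\mu_\tau=\hat y+\sum_{s\le\tau}\Gamma_sg_s$. The total error energy is $\|\Gamma\|_{\rm F}^2=\sum_{k<T}\|f_k\|^2$. Theorems 1 and 2 hold for any block lower triangular $\Gamma$.

A linear system with $n$ states has the form $\xi_t=A_{t-1}\xi_{t-1}+K_tg_t\in\mathbb R^n$, with $\xi_0=0$ and output $C_t\xi_t$. Its input-output matrix is block lower triangular, with $M_{ts}=C_tA_{t-1}\cdots A_sK_s$. Let $\mathcal M_n$ be the set of these matrices.

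**Definition 2.** The *order-$n$ energy* of the noise is

$$\Lambda_n=\|\Gamma\|_{\rm F}^2-\inf_{M\in\mathcal M_n}\|\Gamma-M\|_{\rm F}^2 .$$

We write $\Lambda_n(T)$ when the horizon matters.

Let $O_s$ be the $mT\times n$ matrix whose block $t$ is $C_tA_{t-1}\cdots A_s$ for $t\ge s$, and zero otherwise. Let $P_s$ be the orthogonal projection onto its range. Block column $s$ of $M$ is $O_sK_s$, so optimizing each $K_s$ gives

$$\Lambda_n=\sup_{(A_t),(C_t)}\ \sum_{s=1}^T\|P_s\Gamma_s\|_{\rm F}^2 . \tag{2}$$

*The supremum is unchanged if we require $A_t=I$.* Indeed, invertible matrices are dense, and for invertible $A_t$ we have $M_{ts}=(C_t\Phi_t)(\Phi_s^{-1}K_s)$ with $\Phi_t=A_{t-1}\cdots A_1$. Thus $\Lambda_n$ is also the energy explained by the best rank-$n$ fit to the block lower triangle of $\Gamma$, with the remaining entries ignored.

### 2.3 The competitive difference

The competitive difference of a policy is $\mathbb E[\mathrm{cost}(ALG)-\mathrm{cost}(OPT)]$, where $OPT$ knows $y$ in advance. Let $\Delta$ be its infimum over online policies, possibly randomized.

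Unless a window is specified, the policy knows $\Gamma$, $\hat y$ and all cost functions. With *window* $w$, it sees cost functions and predictions only $w$ rounds ahead. All our upper bounds are uniform in $\hat y$.

## 3. ALGORITHM DESIGN

### 3.1 Planning with point predictions

Fixed Horizon Control (FHC) with commitment level $v\le w$ optimizes over the window as if the predictions were exact. It carries out the first $v$ actions and then plans again. CHC averages $v$ staggered copies of this policy. The cases $v=1$ and $v=w$ are RHC and AFHC [1].

### 3.2 Planning with the noise law

Let $\mu^{(t)}$ denote block $t$ of $\mu\in\mathbb R^{mT}$. For $\theta\in[0,1]$, set $U_{T+1}=0$ and

$$\begin{aligned}
V_t(z,\mu)&=\min_{z'}\ \big\{c_t(z,z',\mu^{(t)})+U_{t+1}(z',\mu)\big\},\\
U_t(z,\mu)&=\mathbb E\,V_t(z,\mu+\sqrt\theta\,\Gamma_tg_t),\\
W_\theta(\mu)&=\min_z\ \{c_0(z)+U_1(z,\mu)\}.
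\end{aligned}\tag{3}$$

**Algorithm 1 (Dynamic programming).** *Take $\theta=1$. In each round, choose a minimizer in (3) at the current state and prediction.*

This is the optimal online policy, and its expected cost is $W_1(\hat y)$. At the other extreme, $W_0(y)$ is the offline optimum. Hence $\Delta=W_1(\hat y)-\mathbb E\,W_0(y)$.

Suppose now that $f(k)=0$ for $k<L$, so predictions are exact $L$ rounds ahead. The next policy needs only two-stage stochastic programs. It combines commitment with the terminal cost used in hindsight optimization [15].

**Algorithm 2 (Commitment with a hindsight terminal cost).** *At each time $a=0,L+1,2(L+1),\dots$, let $b=\min(a+L,T)$. Commit to $z_a,\dots,z_b$ minimizing the known cost of stages $a,\dots,b$ plus the conditional expectation of the offline optimal cost of the later stages, started from $z_b$.*

## 4. AVERAGE-CASE ANALYSIS

Our main result follows. All proofs are in Appendix A.

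**Theorem 1.** *Fix $n,T\ge1$, $H>0$ and Gaussian noise with matrix $\Gamma$.*

*(a) Every $H$-smooth staged problem of dimension $n$, and hence every such OCO problem, satisfies*

$$\Delta\le \frac H2\,\Lambda_n .$$

*(b) The supremum of $\Delta$ over $H$-smooth staged problems of dimension $n$ equals $H\Lambda_n/2$.*

*(c) The supremum of $\Delta$ over $H$-smooth OCO problems of dimension $n+m$ with $\ell_1$ switching costs is at least $H\Lambda_n/2$.*

*The suprema range over action sets and time-varying costs, and in (c) also over $\beta$.*

The hard instance in (b) is a delivery problem. The decision maker promises the values of $n$ weighted sums of future deliveries, and then tries to match deliveries to demand. The offline optimum promises correctly. An online policy must absorb the part of each forecast revision that conflicts with its promises. Part (a) shows that no other costs in the class, however nonlinear or constrained, do more damage.

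Joint convexity looks restrictive. However, a Hölder cost can be uniformly approximated by a smooth jointly convex cost minus a function of $y$ alone, and such a function cancels in the competitive difference. This gives the next result.

**Theorem 2.** *Under Gaussian noise, every $(G,\alpha)$-Hölder staged problem of dimension $n$, and hence every such OCO problem, satisfies*

$$\Delta\le GT\left(\frac{4\Lambda_n}{T}\right)^{\alpha/2}.$$

Only a finite window brings in the diameter and the switching cost.

**Corollary 3.** *Consider an OCO problem with Gaussian noise and window $w$. Running Algorithm 1 on consecutive blocks of $v\le w$ rounds gives competitive difference at most*

$$\frac{T\beta D}{v}+\Big\lceil\frac Tv\Big\rceil E(v).$$

*Here $E(v)=H\Lambda_n(v)/2$ for $H$-smooth problems, and $E(v)=Gv\,(4\Lambda_n(v)/v)^{\alpha/2}$ for $(G,\alpha)$-Hölder problems.*

This has the form of (1), with the mean squared errors replaced by $\Lambda_n(v)/v$. That quantity never exceeds their average and can be far smaller. We now evaluate it for two forms of noise.

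**Low-order noise.** Kalman predictors have impulse responses of the form $CA^kK$. Scalar i.i.d., exponentially decaying and constant responses all have order one.

**Corollary 4.** *Suppose $f(k)=CA^kK$ for all $k\ge0$, with $A$ of size at most $n$. Then $\Lambda_n=\sum_{k<T}\|f_k\|^2$. FHC with $v=w=T$ is then exactly minimax optimal over $H$-smooth staged problems.*

In this case mean squared error is the right measure, and forecast updates have no worst-case value.

**Accurate near-term predictions.** The picture changes when errors arise only at long lead times.

**Corollary 5.** *Suppose $f(k)=0$ for $k<L$, and let $S=\|\Gamma\|_{\rm op}^2$. Then*

$$\Lambda_n\le nS\left\lfloor \frac{T}{L+1}\right\rfloor .$$

*On $H$-smooth staged problems, Algorithm 2 has competitive difference at most $\frac H2nS\lfloor T/(L+1)\rfloor$.*

*Suppose further that $f(L)R_e^{1/2}=\sigma I$, that $f$ vanishes elsewhere, and that $n\le m(L+1)$. As $T\to\infty$, the minimax competitive difference per round over this class tends to*

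$$\frac{H\,n\,\sigma^2}{2(L+1)},$$

*and Algorithm 2 attains this limit.*

The mean squared error beyond the accurate range is $m\sigma^2$. Only the fraction $n/(m(L+1))$ of it has to be paid for.

## 5. FURTHER LOWER BOUNDS

For scalar actions, the order-one energy has a description in the frequency domain, and Theorem 2 with $\alpha=1$ is tight up to a constant. Define

$$\hat f(\zeta)=\sum_{k\ge0}f(k)R_e^{1/2}\zeta^k,\qquad B^2=\sup_{|\zeta|<1}(1-|\zeta|^2)\,\|\hat f(\zeta)\|_{\rm op}^2 .$$

Set $B=\infty$ if the series diverges somewhere in the open disc.

**Theorem 6.** *For every $f$, we have $B^2/8\le\sup_T\Lambda_1(T)/T\le 87B^2$. Moreover, under Gaussian noise,*

$$\tfrac14\,GB\ \le\ \sup\frac{\Delta}{T}\ \le\ 19\,GB,$$

*where the supremum is over all horizons and all $(G,1)$-Hölder OCO problems with $n=1$.*

Finally, tuning the commitment level of CHC does not reach the bound of Theorem 1.

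**Proposition 7.** *Fix $L\ge1$. Take $n=m=1$, $\hat y=0$, $R_e=1$, $f(L)=1$, and $f=0$ elsewhere. Let $F=[0,1]$, $x_0=0$, $\beta=\sqrt T$ and $h(x,y)=\frac12((y-x)^+)^2$. For large $T$, CHC has competitive difference at least $T/5$ for every $v\le w$. Algorithm 2 has competitive difference at most $T/(2(L+1))$.*

## 6. CONCLUDING REMARKS

For smooth jointly convex staged problems, the worst-case price of Gaussian prediction noise is the value of a model-reduction problem. The same value controls the Hölder costs for which CHC was designed.

Three questions remain open. We do not have an efficient policy that meets Theorem 1 for every filter. We do not know whether Theorem 2 is tight up to a constant in all dimensions. Finally, our proof uses Gaussian integration by parts, and we make no claim for noise that is merely uncorrelated.

## APPENDIX

## A. PROOF OF ANALYTIC RESULTS

We write $X=(z,z')$, and $\mathbb E_t$ for expectation given $g_1,\dots,g_t$. The notation $\nabla^2U[\xi,\phi]$ means the Hessian quadratic form of $U$ evaluated at the vector $(\xi,\phi)$.

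### A.1 Proof of Theorem 1(a)

**Step 1: Smoothing.** Continuity on $F^2\times\{|y|\le1\}$, convexity and $H$-smoothness imply that $|c_t(X,y)|$ is at most a constant times $1+|y|^2$. For $\epsilon>0$ and $X\in\mathbb R^{2n}$, put

$$c_t^\epsilon(X,y)=\min_{X'\in F^2}\Big\{c_t(X',y)+\frac{|X-X'|^2}{2\epsilon}\Big\}.$$

This function is jointly convex. Also, $c^\epsilon_t-\frac{|X|^2}{2\epsilon}-\frac H2|y|^2$ is a minimum of concave functions, so it is jointly concave.

Convolve $c^\epsilon_t$ with $N(0,\epsilon^2I)$ and add $\epsilon|X|^2$. The result $\tilde c_t$ is smooth, convex, and strongly convex in $X$. Its Hessian is bounded, and $\nabla^2_{yy}\tilde c_t\preceq HI$. By Jensen's inequality, the convolution raises values by between $0$ and $n\epsilon+Hm\epsilon^2/2$.

Let $\Pi$ be the Euclidean projection onto $F^2$. Since $|X-X'|\ge|\Pi X-X'|$ for $X'\in F^2$,

$$\tilde c_t\le c_t+O(\epsilon)\ \text{ on }F^2\times\mathbb R^m,\qquad \tilde c_t(X,y)\ge c_t(\Pi X,y)-\eta_{t,\epsilon}(y),$$

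where

$$\eta_{t,\epsilon}(y)=\max_{X',X''\in F^2}\Big\{c_t(X'',y)-c_t(X',y)-\frac{|X'-X''|^2}{2\epsilon}\Big\}.$$

Uniform continuity on $F^2$ and dominated convergence give $\mathbb E\,\eta_{t,\epsilon}(y_t)\to0$ as $\epsilon\to0$. Treat $c_0$ in the same way.

Consider the unconstrained problem with costs $\tilde c_t$. Its offline optimum exceeds the original one by at most $O(T\epsilon)$. Projecting the states of any of its policies onto $F$ gives a policy for the original problem, at an extra expected cost of $o(1)$. It therefore suffices to prove the bound for the unconstrained smoothed problem. We drop the tildes.

**Step 2: Regularity.** By backward induction, each function in (3) is convex and $C^2$ in its spatial arguments, with bounded Hessian. Its value, gradient and Hessian are jointly continuous in those arguments and $\theta\in[0,1]$. It also has a bounded continuous $\theta$-derivative on $(0,1)$.

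For a minimization step, strong convexity and the implicit function theorem give a unique continuous minimizer that is $C^1$ in $(z,\mu)$. The envelope theorem and the Schur complement formula give, with right-hand sides evaluated at that minimizer,

$$\partial_\theta V_t=\partial_\theta U_{t+1},\qquad
\nabla^2V_t[\xi,\phi]=\min_{\xi'}\big\{\nabla^2c_t[\xi,\xi',\phi^{(t)}]+\nabla^2U_{t+1}[\xi',\phi]\big\}. \tag{4}$$

The analogous formulas hold for $W_\theta$. For an averaging step, dominated convergence and Gaussian integration by parts give

$$\nabla^2U_t=\mathbb E\,\nabla^2V_t,\qquad
\partial_\theta U_t=\mathbb E\,\partial_\theta V_t+\frac12\sum_{\phi\in\Gamma_t}\nabla^2U_t[0,\phi], \tag{5}$$

where $\phi\in\Gamma_t$ ranges over the $m$ columns of $\Gamma_t$. These formulas preserve the stated properties.

**Step 3: A differential inequality.** We claim that, for $\theta\in(0,1)$ and at every point $\mu_0$,

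$$\partial_\theta W_\theta-\frac12\sum_s\sum_{\phi\in\Gamma_s}\nabla^2W_\theta[\phi]\ \le\ \frac H2\Lambda_n . \tag{6}$$

Let $\mu_t=\mu_{t-1}+\sqrt\theta\,\Gamma_tg_t$, and let $z_0,z_1,\dots$ be the successive minimizers in (3). Evaluate $U_t$ at $(z_{t-1},\mu_{t-1})$, $V_t$ at $(z_{t-1},\mu_t)$, and $c_t$ at $(z_{t-1},z_t,\mu_t^{(t)})$. Unrolling (4) and (5) gives

$$\partial_\theta W_\theta=\frac12\sum_s\sum_{\phi\in\Gamma_s}\mathbb E\,\nabla^2U_s[0,\phi]. \tag{7}$$

Fix $\phi$, and let $r_t=\min_\xi\nabla^2U_t[\xi,\phi]$. Since $\nabla^2c_t\succeq0$, equations (4) and (5) give $r_t\ge\mathbb E_{t-1}r_{t+1}$ and $\nabla^2W_\theta[\phi]\ge r_1$. Hence, for every $s$,

$$\nabla^2W_\theta[\phi]\ \ge\ \mathbb E\min_\xi\nabla^2U_s[\xi,\phi]. \tag{8}$$

To compare (7) with (8), we linearize the policy. Let $A_t=\partial z_t/\partial z_{t-1}$, so that $A_t\xi$ is the minimizer in (4) when $\phi=0$. Define

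$$C_t\xi=\nabla^2_{yX}c_t\begin{pmatrix}\xi\\A_t\xi\end{pmatrix}.$$

The matrices $A_t$ and $C_t$ are bounded and determined by $g_1,\dots,g_t$. Joint convexity and $\nabla^2_{yy}c_t\preceq HI$ imply

$$0\le\nabla^2c_t[\xi,A_t\xi,-C_t\xi/H]\le\nabla^2c_t[\xi,A_t\xi,0]-|C_t\xi|^2/H .$$

By (4), it follows that

$$\nabla^2_{zz}V_t\succeq \tfrac1H\,C_t^\top C_t+A_t^\top(\nabla^2_{zz}U_{t+1})A_t .$$

Let $\iota_t$ embed $\mathbb R^m$ as block $t$. Differentiating the envelope identity $\nabla_\mu V_t=\iota_t\nabla_yc_t+\nabla_\mu U_{t+1}$ in $z$ gives

$$\nabla^2_{\mu z}V_t=\iota_tC_t+(\nabla^2_{\mu z}U_{t+1})A_t .$$

Form $O_s$ and $P_s$ from these random matrices as in Section 2.2. Then

$$O_t=\iota_tC_t+O_{t+1}A_t,\qquad O_t^\top O_t=C_t^\top C_t+A_t^\top O_{t+1}^\top O_{t+1}A_t,$$

with $O_{T+1}=0$. Backward induction using (5) yields

$$\nabla^2_{\mu z}U_s=\mathbb E_{s-1}O_s,\qquad \nabla^2_{zz}U_s\succeq\tfrac1H\,\mathbb E_{s-1}\big[O_s^\top O_s\big] .$$

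Consequently, for every $\xi$,

$$\nabla^2U_s[0,\phi]-\nabla^2U_s[\xi,\phi]\le\mathbb E_{s-1}\Big[-2\langle\phi,O_s\xi\rangle-\frac{|O_s\xi|^2}{H}\Big]\le H\,\mathbb E_{s-1}|P_s\phi|^2 .$$

By (7) and (8), the left side of (6) is therefore at most $\frac H2\,\mathbb E\sum_s\|P_s\Gamma_s\|_{\rm F}^2$. On each sample path, all the $P_s$ come from a single system with $n$ states. By (2), the sum is at most $\Lambda_n$. This proves (6).

**Step 4: Interpolation.** Let $g'$ be standard Gaussian in $\mathbb R^{mT}$, and put

$$J(\theta)=\mathbb E\,W_\theta\big(\hat y+\sqrt{1-\theta}\,\Gamma g'\big).$$

The function $J$ is continuous on $[0,1]$, and $J(1)-J(0)=\Delta$. By Gaussian integration by parts, $J'(\theta)$ is the expectation of the left side of (6). Hence $\Delta\le H\Lambda_n/2$. ∎

### A.2 Proof of Theorem 1(b) and (c)

Take $\hat y=0$. In (2), take $A_t=I$ and stack the $C_t$ into a matrix $C\in\mathbb R^{mT\times n}$. Then $O_s$ is $C$ with its blocks before round $s$ set to zero. Put $\Lambda(C)=\sum_s\|P_s\Gamma_s\|_{\rm F}^2$, so that $\sup_C\Lambda(C)=\Lambda_n$.

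Obtain $\bar g$ from $g$ by zeroing each coordinate whose absolute value exceeds a fixed threshold. Let $\gamma$ be the variance of a coordinate of $\bar g$. It tends to $1$ as the threshold grows. The bounded random vector

$$p=H\sum_sP_s\Gamma_s\bar g_s$$

satisfies $\mathbb E\langle p,y\rangle=H\gamma\Lambda(C)$ and $\mathbb E|p|^2=H^2\gamma\Lambda(C)$. Since $\frac H2|r|^2\ge\langle p,r\rangle-\frac{|p|^2}{2H}$, every integrable random vector $o$ satisfies

$$\mathbb E\,\tfrac H2|y-o|^2\ \ge\ \tfrac H2\gamma\Lambda(C)-\mathbb E\langle p,o\rangle . \tag{9}$$

We construct instances with a size parameter $R$. In each, every online policy pays at least $\frac H2\gamma\Lambda(C)$ in expectation, while $\mathbb E\,\mathrm{cost}(OPT)\to0$ as $R\to\infty$. Letting $\gamma\to1$ and optimizing $C$ then proves both parts.

**The staged instance.** Let $F$ be the Euclidean ball of radius $R$, let $c_0=0$, and put

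$$c_t(z,z',y)=\min_{o\in\mathbb R^m}\Big\{\tfrac H2|y-o|^2+\beta\,|z-z'-C_t^\top o|\Big\},$$

with $z'$ replaced by $0$ when $t=T$. These costs are $H$-smooth.

The offline choice $z_t=\sum_{r>t}C_r^\top y_r$ costs zero whenever it is feasible. The choice $z=0$ always costs at most $\frac H2|y|^2$. So $\mathbb E\,\mathrm{cost}(OPT)\to0$.

For an online policy, let $o_t$ be the minimizer in round $t$, and put $\eta_t=z_{t-1}-z_t-C_t^\top o_t$, with $z_T$ read as $0$. Write $P_s\Gamma_s=O_sK_s$. Then

$$\langle p,o\rangle=H\sum_s\Big\langle K_s\bar g_s,\ z_{s-1}-\sum_{t\ge s}\eta_t\Big\rangle .$$

The terms with $z_{s-1}$ have mean zero, since $z_{s-1}$ is independent of $\bar g_s$. Choose $\beta\ge\sup H\sum_s|K_s\bar g_s|$, a bound that does not depend on $R$. Then $\mathbb E\langle p,o\rangle\le\beta\,\mathbb E\sum_t|\eta_t|$, and (9) gives the required bound on the policy's cost.

**The OCO instance.** We may assume $n\le mT$, since $\Lambda_{mT}=\|\Gamma\|_{\rm F}^2$ and extra coordinates can be left unused. The function $\Lambda(C)$ is a supremum over $(K_s)$ of continuous functions, so it is lower semicontinuous. We may therefore assume that any $n$ consecutive rows of $C$ are linearly independent.

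Define vectors $d_i\in\mathbb R^{mT}$ for $1-n\le i\le mT$ as follows.

- For $i\le0$, $d_i$ is the unit vector at position $i+n$.
- For $1\le i\le mT-n$, $d_i$ is supported on positions $i,\dots,i+n$, has entry $1$ at position $i+n$, and satisfies $C^\top d_i=0$.
- For $i>mT-n$, $d_i=0$.

The nonzero $d_i$ form a triangular basis. Only indices in $I_t=\{(t-1)m+1-n,\dots,tm\}$ can have $d_i^{(t)}\ne0$. Index $i$ first appears in round $t(i)=\max(1,\lceil i/m\rceil)$.

Let $N=n+m$, and index the coordinates of $\mathbb R^N$ by residues modulo $N$. Each $I_t$ contains each residue once. Let $\chi_t\in\{0,1\}^N$ mark the residues of the indices with $t(i)=t$, and put $\chi_{T+1}=0$. Take $x_0=0$, $F=[-(T+1)R,(T+1)R]^N$, and

$$u_t=x_t-R\sum_{r\le t}\chi_r,\qquad o_t=\sum_{i\in I_t}u_t(i)\,d_i^{(t)},$$

$$h_t(x_t,y_t)=\tfrac H2|y_t-o_t|^2+\beta\langle\chi_{t+1}-\chi_t,\,x_t\rangle .$$

These costs are $H$-smooth, and adding constants would make them nonnegative on $F$. Summation by parts shows that the total cost is

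$$\tfrac H2|y-o|^2+\beta\sum_t\big(\|x_t-x_{t-1}\|_1-\langle\chi_t,x_t-x_{t-1}\rangle\big).$$

Each coordinate contributes a nonnegative amount to the second term. Increasing a marked coordinate is free, and an unmarked coordinate pays for all its movement.

Offline, write $y=\sum_ia_id_i$, with $a_i=0$ when $d_i=0$. If all $|a_i|\le R/2$, the choice $u_t(i)=a_i$ for $i\in I_t$ is feasible and costs zero. Otherwise $u=0$ costs $\frac H2|y|^2$. So again $\mathbb E\,\mathrm{cost}(OPT)\to0$.

For an online policy, put $a_i=u_{t(i)}(i)$, and let $Z$ be the total movement of unmarked coordinates. Then $|o-\sum_ia_id_i|\le Z\sum_i|d_i|$. Moreover, $\mathbb E[a_i\langle P_s\Gamma_s\bar g_s,d_i\rangle]=0$ for all $i$ and $s$:

- If $s\ge t(i)$, then $a_i$ is independent of $\bar g_s$.
- If $s<t(i)$, then $d_i$ is supported after round $s$ and $C^\top d_i=0$. Hence $P_sd_i=0$.

Choose $\beta\ge\sup|p|\cdot\sum_i|d_i|$. Then $\mathbb E\langle p,o\rangle\le\beta\,\mathbb EZ$, and (9) completes the proof. ∎

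### A.3 Proof of Theorem 2

Assume $G>0$, since otherwise $\Delta=0$. For $\rho>0$, define $\lambda$ and $\kappa$ by

$$1/\lambda=\alpha G\rho^{\alpha-2},\qquad \kappa=G\rho^\alpha-\frac{\rho^2}{2\lambda}.$$

Concavity of $u\mapsto u^{\alpha/2}$ gives $Gr^\alpha\le\kappa+r^2/(2\lambda)$ for all $r\ge0$. Apply the Lasry–Lions construction in the parameter only:

$$p_t(X,y)=\sup_u\Big\{c_t(X,u)-\frac{|y-u|^2}{2\lambda}\Big\},\qquad q_t(X,y)=\inf_u\Big\{p_t(X,u)+\frac{|y-u|^2}{\lambda}\Big\}.$$

Both extrema are attained within a bounded distance of $y$, so both functions are continuous. We have $q_t\le p_t\le c_t+\kappa$. We also have $q_t\ge c_t$, because $p_t(X,u)\ge c_t(X,y)-|y-u|^2/(2\lambda)$.

The function

$$\ell_t(X,u)=p_t(X,u)+\frac{|u|^2}{2\lambda}=\sup_{u'}\Big\{c_t(X,u')+\frac{\langle u,u'\rangle}{\lambda}-\frac{|u'|^2}{2\lambda}\Big\}$$

is jointly convex, since each term is convex in $X$ plus affine in $u$. Expanding the squares gives

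$$k_t(X,y):=q_t(X,y)+\frac{|y|^2}{\lambda}=\inf_u\Big\{\ell_t(X,u)+\frac{|u-2y|^2}{2\lambda}\Big\}.$$

So $k_t$ is jointly convex, and $k_t-2|y|^2/\lambda$ is an infimum of affine functions of $y$. Thus the costs $k_t$ are $(4/\lambda)$-smooth.

The costs $k_t$ and $q_t$ give the same competitive difference. By Theorem 1(a) and $c_t\le q_t\le c_t+\kappa$,

$$\Delta\le\frac{2\Lambda_n}{\lambda}+T\kappa=GT\rho^\alpha+\frac{4\Lambda_n-T\rho^2}{2\lambda}.$$

Take $\rho^2=4\Lambda_n/T$, or let $\rho\to0$ if $\Lambda_n=0$. ∎

### A.4 Proof of Corollary 3

Condition on the history at the start of a block. The block is then an instance of the same noise model, with horizon at most $v$ and with all its data inside the window. The energy $\Lambda_n(\cdot)$ is nondecreasing, because a system can be extended with zero outputs.

By Theorems 1 and 2, the policy's expected cost on the block exceeds the offline cost from the policy's own starting point by at most $E(v)$. That offline cost is at most $\beta D$ more than what $OPT$ pays on the block. This extra term is not needed in the first block, and there are at most $T/v$ other blocks. ∎

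### A.5 Proof of Corollaries 4 and 5

**Corollary 4.** Here $\Gamma\in\mathcal M_n$, so $\Lambda_n=\|\Gamma\|_{\rm F}^2$. By smoothness, the plan that is optimal for $\hat y$ has expected cost at most $W_0(\hat y)+\frac H2\|\Gamma\|_{\rm F}^2$. By joint convexity, $W_0(\hat y)\le\mathbb E\,W_0(y)$. Theorem 1(b) gives the matching lower bound.

**Corollary 5.** Suppose $s\le r$ and $\phi$ vanishes before round $r$. Zeroing the blocks before round $r$ maps the range of $O_s$ into the range of $O_r$. It does not increase norms, and it preserves inner products with $\phi$. Hence $|P_s\phi|\le|P_r\phi|$.

Let $r\le T$ be a positive multiple of $L+1$. For $r-L\le s\le r$, the columns of $\Gamma_s$ vanish before round $r$, so

$$\sum_{s=r-L}^r\|P_s\Gamma_s\|_{\rm F}^2\le\|P_r\Gamma\|_{\rm F}^2\le nS .$$

These $\lfloor T/(L+1)\rfloor$ groups contain every nonzero $\Gamma_s$. This proves the bound on $\Lambda_n$.

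For Algorithm 2, track the least total cost, in hindsight, that is consistent with the commitments made so far. It starts at $\mathrm{cost}(OPT)$ and ends at the algorithm's cost. The commitment at time $a$ raises it by

$$\psi_0(z_b)+\psi_1(z_b,y)-\min_z\{\psi_0(z)+\psi_1(z,y)\}.$$

Here $\psi_0(z)$ is the least cost of stages $a,\dots,b$ ending at $z$, and $\psi_1(z,y)$ is the offline cost of the later stages. The increase is zero when $b=T$.

Partial minimization preserves joint convexity and $H$-smoothness. Conditionally on time $a$, this is therefore an $H$-smooth one-round staged problem, for which $z_b$ is the optimal online decision. Its noise covariance is at most $SI$, so its order-$n$ energy is at most $nS$ by (2). Theorem 1(a) bounds the expected increase by $HnS/2$. There are $\lfloor T/(L+1)\rfloor$ commitments with $b<T$.

For white noise, choose $n$ distinct pairs, each consisting of a residue modulo $L+1$ and a coordinate of $\mathbb R^m$. Give each pair one state. At every time $s$ with that residue, the state stores that coordinate of $g_s$. It outputs $\sigma$ times the stored value at time $s+L$ and is then erased. For $T\ge L$, this gives $\Lambda_n\ge n\sigma^2\lfloor(T-L)/(L+1)\rfloor$. Since $S\le\sigma^2$, Theorem 1(b) gives the limit. ∎

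### A.6 Proof of Theorem 6

Let $\Gamma(v)$ be the noise matrix for horizon $v$.

**Upper bounds.** Assume $B<\infty$. Conjugating $\Gamma(v)$ by $\mathrm{diag}(r^t)$ gives a Toeplitz matrix with symbol $\hat f(re^{i\omega})$. Taking $r^2=1-1/v$, we obtain

$$\|\Gamma(v)\|_{\rm op}^2\le r^{-2(v-1)}\frac{B^2}{1-r^2}\le e\,vB^2 .$$

For $v=1$, the final bound is immediate from the definition of $B$.

Let $C\in\mathbb R^{mT}$ be a unit vector, and let $N_s$ be the norm of its part in rounds $s,\dots,T$. In the notation of A.2,

$$\Lambda(C)=\sum_{s:N_s>0}|\Gamma_s^\top C|^2/N_s^2 .$$

Consider the consecutive intervals $J_k=\{s:2^{-k-1}<N_s\le2^{-k}\}$ for $k\ge0$. Put $\ell_{kj}=|J_k|+\dots+|J_{k+j}|$.

The part of $C$ in $J_{k+j}$ has norm at most $2^{-k-j}$. The submatrix of $\Gamma$ with rows in $J_{k+j}$ and columns in $J_k$ has squared operator norm at most $eB^2\ell_{kj}$. By the triangle inequality, Cauchy–Schwarz, and $\sum_k\ell_{kj}\le(j+1)T$,

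$$\Lambda(C)\le4eB^2\sum_k\Big(\sum_{j\ge0}2^{-j}\sqrt{\ell_{kj}}\Big)^2\le8eB^2\sum_{j\ge0}2^{-j}(j+1)T=32eB^2T .$$

Thus $\Lambda_1(T)\le87B^2T$, and Theorem 2 gives $\Delta\le19GBT$.

**Lower bounds.** Let $\kappa$ be the supremum of $|\Gamma(v)^\top a|/v$ over all $v$ and all real $a=(a_1,\dots,a_v)$ with $|a_t|\le1$. Taking $C=a$ shows that $\sup_v\Lambda_1(v)/v\ge\kappa^2$.

We claim that $B^2\le8\kappa^2$. Assume $\kappa<\infty$. Then $f(k)$ grows at most linearly, so $\hat f$ converges in the disc. Fix $\zeta=re^{i\omega}$ with $r<1$, and a complex unit vector $u$. Let $a^v_t=e^{i\omega(t-1)}u$ for $t\le v$. Separating real and imaginary parts gives $|\Gamma(v)^\top a^v|\le\sqrt2\,\kappa v$.

Pad the vectors $\Gamma(v)^\top a^v$ with zeros, and average them with weights $(1-r)r^{v-1}$. Block $s$ of the average is $\zeta^{s-1}\hat f(\zeta)^\top u$. Hence

$$\frac{|\hat f(\zeta)^\top u|}{\sqrt{1-r^2}}\le\frac{\sqrt2\,\kappa}{1-r}.$$

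This gives $(1-r^2)|\hat f(\zeta)^\top u|^2\le2(1+r)^2\kappa^2\le8\kappa^2$, which proves the claim.

Finally, fix a real $a$ with $|a_t|\le1$. Take $T=v$, $\hat y=0$, $F=[0,2]$, $x_0=0$, and

$$h_t(x,y)=G(x-1)\langle a_t,y\rangle-\beta x\,\mathbf 1\{t=1\}.$$

Every trajectory costs at least

$$G(x_1-1)\langle a,y\rangle-2T\Big(G\sum_t|y_t|-\beta\Big)^+ .$$

For an online policy the first term has mean zero. The mean of the second tends to zero as $\beta\to\infty$. By staying at $0$ or at $2$, $OPT$ pays at most $-G|\langle a,y\rangle|$. Therefore

$$\sup\frac\Delta T\ge G\sqrt{2/\pi}\,\kappa\ge\frac{GB}{2\sqrt\pi}\ge\frac{GB}4 .\qquad∎$$

### A.7 Proof of Proposition 7

At any time, at most $L$ future predictions are nonzero, and each equals some $g_s$. Consider the event $L\max_s|g_s|<\sqrt T$, whose probability tends to one.

On this event, a plan that starts at $0$ and has maximum height $x>0$ pays at least $x\sqrt T$ for switching. It saves strictly less than this in predicted stage costs. So every FHC copy stays at $0$, for all $v$ and $w$, and so does CHC. Its expected cost is therefore at least

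$$\tfrac T2\,\mathbb E(g_1^+)^2-o(T)=T/4-o(T).$$

The constant action $1$ has expected cost at most $\sqrt T+\frac T2\mathbb E((g_1-1)^+)^2\le\sqrt T+0.04\,T$. The difference exceeds $T/5$ for large $T$.

The problem is $1$-smooth, so the bound for Algorithm 2 follows from Corollary 5. ∎
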